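\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\whM}{\widehat{M}}
\newcommand{\wtM}{\widetilde{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}

\title{Consistency of Full Dependence Mixtures\\ with Infinitely Many Topics}
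\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fisher, Kozdoba and Mannor proved that a Kullback--Leibler loss on word
co-occurrences is consistent for topic models with anchor words. Their theorem
assumes a known, finite number of topics, and separates the true topics from the
others by an unspecified gap. We show that the gap is at least
$c(\rho/\kappa)^2$ times the squared matching error, where $c$ is an absolute
constant, $\rho$ bounds from below the mass that each topic puts on its anchor
words, and $\kappa$ bounds the condition number of the topic correlations. The
dependence on $\rho$ and $\kappa$ is optimal. The bound does not involve the
dictionary size, the number of topics or the frequency of the rarest topic, and
it holds for infinitely many topics. As a consequence we obtain convergence
rates for such models, minimax optimal up to a logarithm on natural classes,
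from as few as two tokens per document. We also determine how far the two
assumptions can be relaxed. Either may be made purely qualitative if a bound for
the other is known. If that bound exists but is unknown, the topics are still
identifiable, but no consistent estimator exists.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A topic model describes each document of a corpus as a mixture of distributions
on words, called topics, which are shared by all the documents. The best known
example is Latent Dirichlet Allocation (LDA), \cite{lda}. Guarantees for the
recovery of topics typically assume that there are finitely many of them, and
that the corpus is large enough to learn every one. A large corpus, however, may
have a long tail of rare topics, so that at any sample size some topics are well
represented, some are barely visible, and the rest have not appeared. Models
such as the hierarchical Dirichlet process, \cite{hdp}, allow infinitely many
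topics for this reason.

In this paper we study this situation for the Full Dependence Mixture (FDM) loss
of Fisher, Kozdoba and Mannor, \cite{fdm}. We strengthen their consistency
theorem to a sharp inequality in which the number of topics plays no role. Below
we recall the model and the loss, explain the idea behind the inequality, and
give an overview of its consequences.

\subsection{Method Description}
\label{sec:method}
The dictionary is $\X=\{1,2,\ldots\}$, and finite dictionaries are viewed as its
subsets. An \emph{FDM} $\m=(\mu,\Theta)$ consists of a finite or countable
family $(\mu_t)_{t\in I}$ of distributions on $\X$, and a symmetric
non-negative matrix $\Theta$ whose entries sum to $1$ and whose row sums $\pi_t$
are positive. We call $\pi_t$ the weight of topic $t$. The co-occurrence matrix
and the word frequencies of $\m$ are
\[
 M(\mu,\Theta)_{u,v}=\sum_{s,t\in I}\Theta_{s,t}\,\mu_s(u)\mu_t(v),
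 \qquad p=\sum_{t\in I}\pi_t\mu_t .
\]
We write $M=M(\mu,\Theta)$. Objects attached to a second FDM $\m'$ carry a
prime.

A \emph{model} is an FDM together with the law of a random probability vector
$\theta$ on $I$ such that $\Theta_{s,t}=\E\,\theta(s)\theta(t)$. It generates
$D$ independent documents. For document $d$ one draws $\theta_d$ from this law,
and then $l_d$ independent tokens from $\nu_d=\sum_t\theta_d(t)\mu_t$. The
lengths are non-random and satisfy $l_d\ge l\ge2$.

Let $\whM$ be the distribution of the ordered pair of tokens found at two
distinct, uniformly random positions of a uniformly random document of the
corpus. Then $\E\whM=M$. The FDM loss is
\begin{equation}
\label{eq:loss}
 L(\m')=-\sum_{u,v}\whM_{u,v}\log M'_{u,v},
 \qquad\text{and}\qquad
 \E\,[L(\m')-L(\m)]=\KL(M\|M').
\end{equation}
We refer to $\KL(M\|M')$ as the \emph{gap}. On a finite dictionary it is also
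the almost sure limit of $L(\m')-L(\m)$.

A word is an \emph{anchor word} of topic $t$ if it has positive probability
under $\mu_t$ and under no other topic. The consistency theorem,
\cite[Theorem 4.2]{fdm}, assumes a finite dictionary, $T<\infty$ topics that
have anchor words, and an invertible $\Theta$. It states that for any different
set $\mu'$ of $T$ topics with anchor words there is a $\gamma>0$ such that the
gap is at least $\gamma$ for all $\Theta'$.

\subsection{The Gap of the Objective}
\label{sec:gap}
We measure the two hypotheses of that theorem by two numbers. Let $S_t$ be the
set of all anchor words of topic $t$, and let $K(t,s)=\Theta_{t,s}/\pi_t$. The
\emph{anchor mass} and the \emph{condition number} of $\m$ are
\[
 \rho(\m)=\inf_{t\in I}\mu_t(S_t),\qquad
 \kappa(\m)=\sup_{0\ne x\in\ell_1(I)}\frac{\norm{x}_1}{\norm{xK}_1}\ \ge 1 .
\]
The second is the reciprocal of the $\ell_1$ condition number of \cite{agm}. The
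first counts all anchor words of a topic together, so each of them may be rare.
For $\rho>0$ and $\kappa<\infty$ we call $\m$ \emph{$(\kappa,\rho)$-regular} if
$\kappa(\m)\le\kappa$ and $\rho(\m)\ge\rho$. Every model covered by the theorem
of \cite{fdm} is regular for some $\kappa$ and $\rho$.

The proof in \cite{fdm} identifies the topics through the image of $M$ and
applies an eigenspace perturbation theorem. This needs the perturbation to be
small compared with the least non-zero eigenvalue of $M$, and with infinitely
many topics there is no such eigenvalue. We instead look at each FDM through the
anchor words of the other. This gives two non-negative matrices, one expressing
the true topics through the fitted ones and one going in the opposite direction.
We show that they are nearly inverse to each other on average over the topics.
Non-negativity then forces a one-to-one matching of all topics outside a set of
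small total weight. No particular topic needs to be accurate for this argument
to work.

\subsection{Results}
\label{sec:results}
Theorem \ref{thm:gap} shows that the gap between any two
$(\kappa,\rho)$-regular FDMs is at least $c(\rho/\kappa)^2\err^2$, where $\err$
is an optimal matching $\ell_1$ distance in which topics count according to
their weights. The two FDMs may have different anchor words and different
numbers of topics, and they need not be close. Theorem \ref{thm:rate} turns this
into a finite sample bound for an estimator based on a penalized FDM loss. In
this bound a topic that is too rare to be learned costs only its own weight, up
to the common factor. Theorem \ref{thm:boundary} considers three versions of
each of the two assumptions, and decides for each of the nine combinations
whether consistent estimation is possible.

In summary, we contribute a sharp, dimension-free form of the consistency
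theorem, rates for an unknown and possibly infinite number of topics, and
impossibility results that delimit the assumptions. These results are
statistical. We do not claim that our estimators can be computed efficiently, or
that gradient methods find them.

\section{Literature}
\label{sec:literature}
Anchor words originate in the work of Donoho and Stodden on non-negative matrix
factorization, \cite{ds}. They were used for provable recovery of topics from
co-occurrences in \cite{agm}, \cite{arora13}, with sample bounds that grow
polynomially with the number of topics and with the ratio of the largest to the
smallest topic weight. Those papers observe that the anchor rows and the anchor
block of $M$ determine the topics. The first step of our proof is a quantitative
version of this observation for two competing sets of anchors.

Minimax rates for a fixed number of topics were obtained by Ke and Wang,
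\cite{kw1}, and extended in \cite{kw2} to documents of length at least
$\log^3D$. Large dictionaries with decaying word frequencies are treated in
\cite{tld}. The results closest to Theorem \ref{thm:rate} are those of Bing,
Bunea and Wegkamp, \cite{bbw1}, \cite{bbw2}, who allow an unknown, growing
number of topics and, in \cite{bbw2}, sparse topics. Their estimators are
efficient, which ours are not. On the other hand, the bounds of \cite{bbw2}
deteriorate with the smallest topic weight, and they require an anchor word of
corpus frequency at least of order $(\log D)/l$ for every topic. The latter
forces the number of topics to be $O(l/\log D)$.

Lower bounds on a distance between distributions by a distance between
parameters are known as inverse bounds. For LDA they are developed in
\cite{do}, which includes a bound from two tokens per document for a known
number of topics with anchor words, and in \cite{nh}, which needs no anchor
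words but uses $2T$ tokens. In both, the weights are Dirichlet and the constants
depend on the finite number of topics. Grouped data on general sample spaces,
with finitely many components, are studied in \cite{kbs}, \cite{rvs}. For
hierarchical Dirichlet processes, posterior contraction is known for the base
measure, \cite{nguyen}, and for the group densities, \cite{catalano}. We are not
aware of an earlier inverse bound for topic models that is uniform in the number
of topics, or of a counterpart of Theorem \ref{thm:boundary}.

Several of our tools are classical. The analysis of the penalized loss follows
the minimum complexity method of Barron and Cover, \cite{bc}, combined with
Hoeffding's averaging over disjoint pairs, \cite{hoeffding}. The minimax lower
bound uses Assouad's method, see \cite{tsybakov}. Selecting the least complex
member of a confidence set is an idea from \cite{donoho}. The impossibility
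proof is a diagonal argument of the kind familiar from the theory of discernible
hypotheses, \cite{dp}.

\section{Formal Algorithm Specification}
\label{sec:algorithms}
For non-negative summable arrays $x,y$, the Hellinger distance is defined by
$H(x,y)^2=\sum_i(\sqrt{x_i}-\sqrt{y_i})^2$. A superscript $N$, as in $\whM^N$,
$M^N$ or $\mu_t^N$, indicates that every word $u$ has been replaced by
$\min(u,N)$.

Algorithm \ref{alg:rate} fits a finite FDM, with no anchor constraint and no
prescribed number of topics, and then rewrites the fitted matrix in regular
form. The penalty is proportional to the \emph{size} $|\m'|$, the total number
of non-zero entries in $\mu'$ and $\Theta'$. The minimum in Step 2 exists by
compactness, since the size is lower semicontinuous.

\begin{algorithm}[ht]
\caption{Penalized FDM}
\label{alg:rate}
\begin{algorithmic}[1]
\REQUIRE $\whM$, $D$, $l$, a dictionary cutoff $N$, and bounds $\kappa,\rho$.
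\STATE Set $n=D\lfloor l/2\rfloor$, $\phi=1/(nN^2)$ and
 $\Lambda=\log(24n^4N^2)$.
\STATE Among FDMs $\m'$ on $\{1,\ldots,N\}$ with $|\m'|\le 2n$, minimize
 \[
  -\sum_{u,v\le N}\whM^N_{u,v}\log(M'_{u,v}+\phi)+\frac{2\Lambda|\m'|}{n}.
 \]
 Let $\wtM$ be the co-occurrence matrix of a minimizer.
\STATE Return a $(\kappa,\rho)$-regular FDM $\widehat\m$ that minimizes
 $H(M',\wtM)$ over all such FDMs, up to an additive error $n^{-1/2}$.
\end{algorithmic}
\end{algorithm}

Our second estimator works under weaker assumptions. Fix known numbers
$\kappa_0\ge1$ and $0<\rho_0\le1$, and consider the following conditions, listed
from the strongest to the weakest.
\begin{center}
\begin{tabular}{llll}
\toprule
$(\mathcal K_0)$ & $\kappa(\m)\le\kappa_0$ &
$(\mathcal A_0)$ & $\rho(\m)\ge\rho_0$\\
$(\mathcal K_1)$ & $\kappa(\m)<\infty$ &
$(\mathcal A_1)$ & $\rho(\m)>0$\\
$(\mathcal K_2)$ & $xK\ne0$ for all $0\neq x\in\ell_1(I)$ &
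$(\mathcal A_2)$ & every topic has an anchor word\\
\bottomrule
\end{tabular}
\end{center}
Let $\CC_{ij}$ be the class of models satisfying $(\mathcal K_i)$ and
$(\mathcal A_j)$. The last row consists of the hypotheses of \cite{fdm}, read
literally for countably many topics. For finitely many topics the last two rows
coincide. Algorithm \ref{alg:select} chooses among the near-minimizers of the
loss, in two of the cases by means of the functional
$J(\m)=\sum_t\pi_t\norm{\mu_t}_2^2$. If there is no candidate, its output is
arbitrary.

\begin{algorithm}[ht]
\caption{Selection among Near-Minimizers}
\label{alg:select}
\begin{algorithmic}[1]
\REQUIRE $\whM$, $D$, and one of the classes $\CC_{11}$, $\CC_{02}$, $\CC_{20}$.
\STATE Set $N=\lceil D^{1/5}\rceil$. Let $\NN_D$ be the set of models $\m'$ in
 the class with $\KL(\whM^N\|M'^N)\le D^{-1/2}$.
\STATE For $\CC_{11}$, return a member of $\NN_D$ that is $(k,1/k)$-regular for
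 the smallest possible integer $k$.
\STATE For $\CC_{02}$, return a member of $\NN_D$ that maximizes $J$ up to
 $1/D$.
\STATE For $\CC_{20}$, return a member of $\NN_D$ that minimizes $J$ up to
 $1/D$.
\end{algorithmic}
\end{algorithm}

A corpus of $D$ documents takes countably many values, so these choices raise no
measurability issues.

\section{Consistency}
\label{sec:consistency}
We first define the error. Add to each of two FDMs countably many dummy topics
of weight zero. For a bijection $\sigma$ between the enlarged index sets, put
\[
 \err_\sigma^2=\sum_t\norm{\sqrt{\pi_t}\,\mu_t-
 \sqrt{\pi'_{\sigma(t)}}\,\mu'_{\sigma(t)}}_1^2,
 \qquad \err(\m,\m')=\inf_\sigma\err_\sigma .
\]
This quantity satisfies the triangle inequality, and a topic matched to a dummy
contributes its weight. It controls both the weights and the topics:
\begin{equation}
\label{eq:errcontrols}
 H(\pi,\pi'\circ\sigma)\le\err_\sigma,\qquad
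 \sum_t\pi_t\norm{\mu_t-\mu'_{\sigma(t)}}_1^2\le4\err_\sigma^2 .
\end{equation}
We write $\dist$ for the $\ell_1$ distance to a set, and $\cone\mu'$ for the set
of summable non-negative combinations of the topics $\mu'_j$. Throughout, $c$
and $C$ are positive absolute constants, and $a\lesssim b$ means $a\le Cb$.

\begin{thm}[Dimension-free gap]
\label{thm:gap}
Let $\m$ be a $(\kappa,\rho)$-regular FDM and let $\m'$ be any FDM with
$\rho(\m')\ge\rho$. Each may have finitely or countably many topics. Then
\begin{equation}
\label{eq:onesided}
 \KL(M\|M')\ \ge\ H(M,M')^2\ \ge\
 \frac{\rho^2}{25\kappa^2}\sum_t\pi_t\dist(\mu_t,\cone\mu')^2 .
\end{equation}
If also $\kappa(\m')\le\kappa$, then there is a bijection $\sigma$ such that
\begin{equation}
\label{eq:twosided}
 \KL(M\|M')\ \ge\ H(M,M')^2\ \ge\
 c\,\frac{\rho^2}{\kappa^2}\left(\err_\sigma^2+
 \norm{\Theta-\Theta'_\sigma}_1^2\right),
\end{equation}
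where $(\Theta'_\sigma)_{s,t}=\Theta'_{\sigma(s),\sigma(t)}$ and the last norm
is entrywise.
\end{thm}

The proof is in Section \ref{sec:proofgap} of the supplementary material.
Inequality (\ref{eq:onesided}) contains the theorem of \cite{fdm}. Indeed, in
that setting its right hand side does not depend on $\Theta'$. It is positive
for $\mu'\ne\mu$, because $T$ topics with anchor words cannot lie in the convex
hull of a different set of $T$ topics, \cite[Proposition 4.1]{fdm}. Thus it is
an explicit value of $\gamma$.

Some condition on $\Theta'$ is necessary for (\ref{eq:twosided}). A single topic
that is uniform on two words has the same matrix $M$ as two one-word topics with
all $\Theta'_{i,j}=1/4$. The next statement, proved in Section
\ref{sec:proofsharp}, shows that the factor $\rho^2/\kappa^2$ is optimal in both
inequalities, already for three topics of equal weight.

\begin{prop}
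\label{prop:sharp}
For every $\kappa\ge24$ and $0<\rho\le1/2$ there are two
$(\kappa,\rho)$-regular models, each with three topics of weight $1/3$, such
that
\[
 \KL(M\|M')\le32\rho^2/\kappa^2,\qquad \err(\m,\m')\ge1/4,\qquad
 \dist(\mu_3,\cone\mu')\ge1/6 .
\]
\end{prop}

We turn to finite samples. With $n=D\lfloor l/2\rfloor$, set
\begin{equation}
\label{eq:R}
 R=\sum_{t,u}\min\Big(\pi_t\mu_t(u),\frac1n\Big)
  +\sum_{s,t}\min\Big(\Theta_{s,t},\frac1D\Big).
\end{equation}
Up to a constant, these two sums are the standard bounds on the squared
Hellinger error of frequency counts, had the topic labels of $n$ independent
tokens and of $D$ independent pairs been observed.

\begin{thm}[Rate]
\label{thm:rate}
(a) For every $(\kappa,\rho)$-regular model and all $D,N\ge1$, the output of
Algorithm \ref{alg:rate} satisfies
\[
 \E\err(\widehat\m,\m)^2\le C\,\frac{\kappa^2}{\rho^2}
 \Big(R\log(2nN)+\sum_{u>N}p(u)\Big).
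\]
(b) Let all documents have length $l$. Fix any finite or infinite sequence of
weights $\pi$ and an integer $k\ge1$. Consider the $(1,1)$-regular models with
weights $\pi$ in which each document has a single topic and each topic has $2k$
words. For every estimator, the supremum of $\E\err(\widehat\m,\m)^2$ over these
models is at least $c\sum_t\min(\pi_t,k/n)$.
\end{thm}

The proof is in Section \ref{sec:proofrate}. The last sum in (a) vanishes if $N$
is the size of a finite dictionary. If the words are listed by decreasing
frequency and $N=n$, it is at most $R$.

To compare the two parts, let $k\ge l$ and list the words topic by topic, in
decreasing order of weight. The lower bound holds for this enumeration. With
$N=2kn$, both $R$ and the last sum in (a) are $O(\sum_t\min(\pi_t,k/n))$. The
two bounds therefore agree up to a logarithm for \emph{every} sequence $\pi$.

Finally, we ask which assumptions consistency itself requires. Let $\Delta$ be
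the set of distributions on $\X$ with the $\ell_1$ metric. The \emph{topic
measure} of a model is the probability measure $G=\sum_t\pi_t\delta_{\mu_t}$ on
$\Delta$. Let $W$ be the $1$-Wasserstein distance between such measures. By
(\ref{eq:errcontrols}), $W(G,G')\le4\err(\m,\m')$.

\begin{thm}[Limits of consistency]
\label{thm:boundary}
Let $i,j\in\{0,1,2\}$, and fix any document lengths $l_d\ge2$.
\begin{enumerate}
\item[(a)] Within $\CC_{22}$, the matrix $M$ determines $G$.
\item[(b)] If $i+j\le2$, then Algorithm \ref{alg:select}, run with a class that
 contains $\CC_{ij}$, satisfies $W(\widehat G,G)\to0$ almost surely as
 $D\to\infty$, for every model in $\CC_{ij}$.
\item[(c)] If $i+j\ge3$, then no estimator, even one that uses the entire
 corpus, satisfies $W(\widehat G,G)\to0$ in probability for every model in
 $\CC_{ij}$.
\end{enumerate}
\end{thm}

This is proved in Section \ref{sec:proofboundary}. Part (b) assumes nothing
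about the decay of topic weights or word frequencies. Part (c) rules out
pointwise consistency, and not only uniform rates. In particular, the hypotheses
of \cite{fdm} still identify infinitely many topics, but no longer allow them to
be estimated.

\section{Examples}
\label{sec:examples}

\subsection{Dirichlet and Dirichlet Process Weights}
\label{sec:dirichlet}
Let $\theta$ follow a Dirichlet distribution, or a Dirichlet process, with mean
$\pi$ and total concentration $a$. This covers LDA, and the hierarchical
Dirichlet process given its base measure. The limit $a=0$ corresponds to
single-topic documents. Viewing $\pi$ as a row vector, we have
\[
 K=\frac{\Id+a\one\pi}{1+a},\qquad K^{-1}=(1+a)\Id-a\one\pi .
\]
Hence $\kappa(\m)\le1+2a$, regardless of the number of topics and of their
weights. The synthetic corpus of \cite{fdm} has $500$ topics and $a=1$, so there
$\kappa(\m)\le3$.

\subsection{Power Laws}
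In the same setting, suppose that $\rho(\m)>0$, that $\pi_t$ is of order
$t^{-\beta}$ with $\beta>1$, and that the $i$-th most likely word of each topic
has probability $O(i^{-\beta})$, uniformly over the topics. For
$1/\beta<q<1$, the sums $\sum(\pi_t\mu_t(u))^q$ and $\sum\Theta_{s,t}^q$ are
finite. Since $\min(x,y)\le x^qy^{1-q}$, we get $R=O(D^{q-1})$. For fixed $l$
and words listed by frequency, Theorem \ref{thm:rate}(a) gives
\[
 \E\err(\widehat\m,\m)^2\le D^{-(1-1/\beta)+o(1)} .
\]
By Theorem \ref{thm:rate}(b) with $k=1$, this exponent cannot be improved even
for $a=0$.

\subsection{Finite Sparse Models}
If there are $T$ topics with $S$ non-zero entries in total, then
$R\le S/n+T^2/D$. For fixed $\kappa,\rho$ and $l\le S/T^2$, the squared error is
thus of order $S/(Dl)$ up to a logarithm. This is the rate of \cite{bbw2}. Here
it holds for the weighted error with arbitrarily unbalanced topics, and for
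documents much shorter than $T$.

\section{Conclusions}
\label{sec:conclusions}
We have shown that the gap of the FDM loss is governed by the anchor mass and
the condition number, with optimal dependence on both and no dependence on any
dimension. This gives rates for models with infinitely many topics. We have also
found which of the qualitative forms of these two assumptions suffice for
consistency. It remains open whether an efficient algorithm attains the bound of
Theorem \ref{thm:rate}, and whether the second sum in (\ref{eq:R}) can be
reduced when $\Theta$ is dense and only the topics are of interest.

\appendix
\newpage
\begin{center}
{\Large\textbf{Supplementary Material}}
\end{center}

\section{Outline}
Section \ref{sec:prelim} contains notation and two lemmas. Sections
\ref{sec:proofgap}--\ref{sec:proofboundary} prove the statements of Section
\ref{sec:consistency} in the order in which they appear.

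\section{Preliminaries}
\label{sec:prelim}
Measures are row vectors, functions are column vectors, $Z_t$ is row $t$ of a
matrix $Z$, and $\nu(g)=\sum_u\nu(u)g(u)$. We write $x\wedge y=\min(x,y)$. For
functions on $I$, $\norm{\cdot}_\pi$ and $\langle\cdot,\cdot\rangle_\pi$ are the
norm and inner product of $L^2(\pi)$. All matrix products below involve either
non-negative matrices or matrices with bounded absolute row sums, unless
convergence is justified separately. They are therefore associative.

\begin{lem}
\label{lem:hell}
Let $x,y$ be non-negative summable vectors.
\begin{enumerate}
\item[(i)] If $Z\ge0$ has row sums at most $a$, then
 $H(xZ,yZ)^2\le aH(x,y)^2$.
\item[(ii)] If $\norm{x}_1=a$ and $H(x,y)\le b\sqrt a$, then
 $\norm{x-y}_1\le a(2b+b^2)$ and $\norm{(x-y)_+}_1\le2ab$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\delta=|\sqrt x-\sqrt y|$. The triangle inequality in $\ell_2$ gives
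$(\sqrt{(xZ)_v}-\sqrt{(yZ)_v})^2\le\sum_uZ(u,v)\delta_u^2$. Summing over $v$
proves (i). For (ii), use $|x-y|\le2\delta\sqrt x+\delta^2$ and
$(x-y)_+\le2\delta\sqrt x$, and apply Cauchy--Schwarz.
\end{proof}

We also use the standard inequalities $H(x,y)^2\le\norm{x-y}_1$ and, for
probability vectors, $H(x,y)^2\le\KL(x\|y)$.

\begin{lem}
\label{lem:inverse}
(i) Under $(\mathcal K_2)$, the only bounded solution of $Kg=0$ is $g=0$.

(ii) If $\kappa(\m)\le\kappa$, then $K$ has a two-sided inverse $\Gamma$, and
the entrywise absolute value $Q=|\Gamma|/\kappa$ has row sums at most $1$ and is
a contraction on $L^1(\pi)$ and on $L^2(\pi)$.
\end{lem}
\begin{proof}
For (i), put $x_t=\pi_tg_t$. Then $x\in\ell_1$, and by the symmetry of $\Theta$
we have $(xK)_s=\pi_s(Kg)_s=0$. Hence $x=0$.

For (ii), the map $x\mapsto xK$ on $\ell_1$ is bounded below, so it is injective
and has closed range. By (i) no non-zero bounded $g$ annihilates the range, so
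the map is onto. Its inverse is given by a matrix $\Gamma$ with
$\norm{\Gamma_t}_1\le\kappa$. The entries of $\Gamma$ are bounded and those of
$\Theta$ are summable, so $\Gamma^\top\Theta\Gamma$ converges absolutely. This
matrix is symmetric and equals $\Gamma^\top\diag(\pi)$. Therefore
$\pi_tQ(t,s)=\pi_sQ(s,t)$, which implies $\pi Q\le\pi$. This is the contraction
on $L^1(\pi)$. The contraction on $L^2(\pi)$ follows from $(Qg)^2\le Q(g^2)$.
\end{proof}

Let $A$ be the matrix with rows $\mu_t$, so that $M=A^\top\Theta A$. Under
$(\mathcal A_2)$, let $F$ be the matrix with columns
$f_t=\one_{S_t}/\mu_t(S_t)$. Then $AF=\Id$. The sets $S_t$ are disjoint, so the
row sums of $F$ are at most $1/\rho(\m)$. For two FDMs we set
\[
 U=AF',\qquad V=A'F,
\]
that is, $U(t,j)=\mu_t(f'_j)$ and $V(j,t)=\mu'_j(f_t)$.

\section{Proof of Theorem \ref{thm:gap}}
\label{sec:proofgap}
Put $\eta=H(M,M')/\rho$ and $\eps=\kappa\eta$. For $t\in I$ define
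\[
 x_t=f_t^\top M=(\Theta A)_t,\qquad
 y_t=f_t^\top M'=(V^\top\Theta'A')_t,\qquad
 b_t=\frac{H(x_t,y_t)}{\sqrt{\rho\,\pi_t}} .
\]
Applying Lemma \ref{lem:hell}(i) with $Z=F$ to the columns of $M$ and $M'$, we
get $\norm{b}_\pi\le\eta$. By the same lemma,
\begin{equation}
\label{eq:basic}
 H(x_tZ,y_tZ)\le b_t\sqrt{\pi_t}
 \quad\text{for every $Z\ge0$ with row sums at most $1/\rho$.}
\end{equation}
Let $q_t=\sum_j\pi'_jV(j,t)$. The choice $Z=\one$ gives
\begin{equation}
\label{eq:mass}
 |\sqrt{q_t}-\sqrt{\pi_t}|\le b_t\sqrt{\pi_t}.
\end{equation}
Exchanging the two FDMs, we obtain $b'_j$ and $q'_j=\sum_t\pi_tU(t,j)$, which
satisfy the primed versions of these relations.

\paragraph{Step 1: the true topics are close to the cone of the fitted ones.}
Since $A'F'=\Id$, we have $y_tF'A'=y_t$, while $x_tF'A'=(\Theta UA')_t$. Use
(\ref{eq:basic}) once with $Z=\Id$ and once with $Z=F'A'$. The triangle
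inequality gives $H((\Theta A)_t,(\Theta UA')_t)\le2b_t\sqrt{\pi_t}$. By Lemma
\ref{lem:hell}(ii),
\begin{equation}
\label{eq:residual}
 \norm{(K(A-UA'))_t}_1\le4b_t+4b_t^2 .
\end{equation}
No assumption on condition numbers has been used so far.

Let $e_t=\norm{\mu_t-(UA')_t}_1$. Multiplying by $\Gamma$, we get
$e\le4\kappa\,(Qb+Q(b^2))$ coordinatewise. By Lemma \ref{lem:inverse}, $Qb$ has
norm at most $\eta$ in $L^2(\pi)$ and $Q(b^2)$ has norm at most $\eta^2$ in
$L^1(\pi)$. Hence
\begin{equation}
\label{eq:dual}
 \langle e,r\rangle_\pi\le4\kappa\eta\norm{r}_\pi+4\kappa\eta^2
 \qquad\text{for every } r:I\to[0,1].
\end{equation}
For $r=1\wedge e$ this yields
$\norm{r}_\pi^2\le4\eps\norm{r}_\pi+4\eps^2$, and so
\begin{equation}
\label{eq:e}
 \norm{1\wedge e}_\pi\le5\eps .
\end{equation}
Both $0$ and $(UA')_t$ belong to $\cone\mu'$, so
$\dist(\mu_t,\cone\mu')\le1\wedge e_t$. This proves (\ref{eq:onesided}).

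From now on assume $\kappa(\m')\le\kappa$. Then (\ref{eq:dual}) and (\ref{eq:e})
also hold for $e'_j=\norm{\mu'_j-(VA)_j}_1$, with $\pi'$ in place of $\pi$.

\paragraph{Step 2: moving averages from one FDM to the other.}
Define stochastic matrices
\[
 \bar V(t,j)=\frac{\pi'_jV(j,t)}{q_t},\qquad
 \bar U(j,t)=\frac{\pi_tU(t,j)}{q'_j}.
\]
If a denominator is zero, let the corresponding row be any probability vector.
We claim that for every bounded $g\ge0$ on $I'$,
\begin{equation}
\label{eq:transfer}
 \norm{1\wedge\bar Vg}_\pi^2\le
 16\eta^2+8\norm{g}_{\pi'}^2+8\langle e',g\rangle_{\pi'} .
\end{equation}
Let $v_j=\sum_tV(j,t)$, so that $\sum_tq_t\bar V(t,j)=\pi'_jv_j$. Comparing
total masses shows that $e'_j\ge v_j-1$. Thus $v_j\le2e'_j$ whenever $v_j>2$.
Write $g=g_0+g_1$, where $g_0$ is supported on $\{v\le2\}$ and $g_1$ on
$\{v>2\}$. Then $(1\wedge\bar Vg)^2\le2\bar V(g_0^2)+2\bar Vg_1$. The topics
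with $b_t>1/4$ have total weight at most $16\eta^2$. The others satisfy
$\pi_t\le2q_t$ by (\ref{eq:mass}), so they contribute at most
\[
 4\sum_j\pi'_jv_j\,g_0(j)^2+4\sum_j\pi'_jv_j\,g_1(j)
 \le8\norm{g}_{\pi'}^2+8\langle e',g\rangle_{\pi'} .
\]
This proves (\ref{eq:transfer}).

\paragraph{Step 3: $\bar V$ and $\bar U$ are nearly inverse to each other.}
Set $\xi_t=1-(\bar V\bar U)(t,t)$ and $\xi'_j=1-(\bar U\bar V)(j,j)$. We show
that
\begin{equation}
\label{eq:xi}
 \norm{\xi}_\pi\lesssim\eps,\qquad\norm{\xi'}_{\pi'}\lesssim\eps .
\end{equation}
By symmetry it is enough to prove the first bound. With $Z=F$, relation
(\ref{eq:basic}) and its primed version read
\[
 H\big(\pi_tK_t,\ q_t(\bar VK'V)_t\big)\le b_t\sqrt{\pi_t},\qquad
 H\big(\pi'_j(K'V)_j,\ q'_j(\bar UK)_j\big)\le b'_j\sqrt{\pi'_j}.
\]
The vector $(\bar UK)_j$ has mass one. By the primed (\ref{eq:mass}), replacing
$q'_j$ with $\pi'_j$ in the second relation costs at most $b'_j\sqrt{\pi'_j}$.
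Hence $H((\bar UK)_j,(K'V)_j)\le2b'_j$, and Lemma \ref{lem:hell}(ii) gives
\[
 r_j:=\norm{\big((\bar UK)_j-(K'V)_j\big)_+}_1\le1\wedge4b'_j .
\]
Suppose that $b_t\le1/4$. Replace $\pi_tK_t$ with $q_tK_t$ in the first relation
and use $\sqrt{q_t}\ge\frac34\sqrt{\pi_t}$. This gives
$H(K_t,(\bar VK'V)_t)\le8b_t/3$, and hence
$\norm{(\bar VK'V)_t-K_t}_1\le8b_t$. It follows that
\[
 \norm{\big((\bar V\bar UK)_t-K_t\big)_+}_1\le(\bar Vr)_t+8b_t .
\]
Both $(\bar V\bar UK)_t$ and $K_t$ are probability vectors, so their $\ell_1$
distance is twice the left hand side. Also
$\norm{(\bar V\bar U-\Id)_t}_1=2\xi_t$. The definition of $\kappa(\m)$ and the
bound $\xi_t\le1$ now give
\[
 \xi_t\le\big(1\wedge\kappa(\bar Vr)_t\big)+8\kappa b_t .
\]
This holds trivially when $b_t>1/4$.

Apply (\ref{eq:transfer}) with $g=\kappa r$. We have
$\norm{r}_{\pi'}\le4\eta$, so $\norm{g}_{\pi'}\le4\eps$. Since $r\le1$, the
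primed (\ref{eq:dual}) gives
$\langle e',g\rangle_{\pi'}\le\kappa(16\kappa\eta^2+4\kappa\eta^2)=20\eps^2$.
This proves (\ref{eq:xi}).

\paragraph{Step 4: the matching.}
Let $z_t=b_t+(1\wedge e_t)+\xi_t$, and define $z'_j$ in the same way. We have
shown that $\norm{z}_\pi+\norm{z'}_{\pi'}\lesssim\eps$. Call $t$ \emph{good} if
$z_t\le1/100$, and likewise for $j$. The topics that are not good have total
weight $O(\eps^2)$ in each FDM.

Write $w=z_t+z'_j$. We match $t$ with $j$ if both are good and
\[
 \bar V(t,j)\ge1-2w,\qquad\bar U(j,t)\ge1-2w .
\]
Here $w\le1/50$, so both entries exceed $1/2$. As the matrices are stochastic,
each topic has at most one partner.

Let $g$ be the indicator of the indices $j$ that are not good. Then
$\norm{g}_{\pi'}\lesssim\eps$, and
$\langle e',g\rangle_{\pi'}\lesssim\eps^2$ by the primed (\ref{eq:dual}). By
(\ref{eq:transfer}), the topics $t$ with $(\bar Vg)_t>1/2$ have total weight
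$O(\eps^2)$. Now let $t$ be good with $(\bar Vg)_t\le1/2$. Since
$\sum_j\bar V(t,j)(1-\bar U(j,t))=\xi_t$, there is a good $j$ with
$1-\bar U(j,t)\le2\xi_t$. For this $j$,
\[
 1-\xi'_j=\sum_s\bar U(j,s)\bar V(s,j)\le\bar V(t,j)+2\xi_t .
\]
So $t$ is matched with $j$. We conclude that the unmatched topics of $\m$ have
total weight $O(\eps^2)$. The same holds for $\m'$, because the matching rule is
symmetric. Extend the matching to a bijection $\sigma$ by pairing the unmatched
topics with dummies.

\paragraph{Step 5: matched topics are close.}
Let $t$ and $j$ be matched, and write $P_t=\pi_t\mu_t$ and
$P'_j=\pi'_j\mu'_j$. By the primed (\ref{eq:mass}),
\begin{equation}
\label{eq:matched}
 \pi_tU(t,j)=q'_j\bar U(j,t)\ge(1-4w)\pi'_j,
 \qquad\text{and similarly}\qquad \pi'_jV(j,t)\ge(1-4w)\pi_t .
\end{equation}
Since $(UA')_t\ge U(t,j)\mu'_j$, we have
$P'_j-P_t\le4wP'_j+\pi_t((UA')_t-\mu_t)$ coordinatewise. As $e_t\le w$, it
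follows that $\norm{(P'_j-P_t)_+}_1\le4w\pi'_j+w\pi_t$. Adding the symmetric
bound,
\begin{equation}
\label{eq:P}
 |\pi_t-\pi'_j|\le\norm{P_t-P'_j}_1\le5w(\pi_t+\pi'_j).
\end{equation}
In particular $\pi_t$ and $\pi'_j$ are within a factor $2$ of each other.
Therefore
\[
 \norm{\sqrt{\pi_t}\,\mu_t-\sqrt{\pi'_j}\,\mu'_j}_1
 \le\frac{\norm{P_t-P'_j}_1+|\pi_t-\pi'_j|}{\sqrt{\pi_t}}
 \lesssim\sqrt{\pi_t}\,z_t+\sqrt{\pi'_j}\,z'_j .
\]
Summing the squares and adding the unmatched weights gives
$\err_\sigma^2\lesssim\eps^2$.

It remains to compare the correlations. We may assume $\eps\le1$. Put
$\omega_j=19w$ if $j$ is matched, and $\omega_j=1$ otherwise. Then
$\sum_j\pi'_j\omega_j\lesssim\eps$. For a matched pair, (\ref{eq:matched}) and
(\ref{eq:P}) give $V(j,t)\ge(1-4w)(1-15w)\ge1-\omega_j$. Hence, with matrices
extended by zero on the dummies,
\[
 (V^\top\Theta'V)_{s,t}\ge
 (1-\omega_{\sigma(s)}-\omega_{\sigma(t)})\,(\Theta'_\sigma)_{s,t}
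 \qquad\text{for all } s,t.
\]
On the other hand, (\ref{eq:basic}) with $Z=F$ and Lemma \ref{lem:hell}(ii) give
$\norm{V^\top\Theta'V-\Theta}_1\le2\eta+\eta^2$. Since $\Theta$ and $\Theta'$
both have mass one,
\[
 \norm{\Theta'_\sigma-\Theta}_1=2\norm{(\Theta'_\sigma-\Theta)_+}_1
 \le4\sum_j\pi'_j\omega_j+4\eta+2\eta^2\lesssim\eps .
\]
This completes the proof of (\ref{eq:twosided}). \qed

\section{Proof of Proposition \ref{prop:sharp}}
\label{sec:proofsharp}
We use five words, named $1,2,3,+,-$. Let $\lambda=6/\kappa\le1/4$, and consider
the column vectors
\[
 x=(-1,0,1),\quad y=(1,-1,0),\quad y'=(0,1,-1),\quad
 g=(-\tfrac12,-\tfrac12,1),\quad g'=(-1,\tfrac12,\tfrac12).
\]
For $t=1,2,3$ set
\[
 \mu_t=\rho\,\delta_t+(1-\rho)\Big(\frac{1+g_t}2\,\delta_+
 +\frac{1-g_t}2\,\delta_-\Big),\qquad
 \Theta=\frac{\one\one^\top+\lambda xx^\top+\lambda yy^\top}{9},
\]
and define $\m'$ in the same way from $g'$ and $y'$. The matrix $\Theta$ is the
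second moment of the uniform law on the four probability vectors
$(\one\pm\sqrt{2\lambda}\,x)/3$ and $(\one\pm\sqrt{2\lambda}\,y)/3$. All weights
equal $1/3$. The symmetric matrix $K=3\Theta$ has eigenvalues $1$, $\lambda$ and
$\lambda/3$, so $\kappa(\m)\le3\sqrt3/\lambda\le\kappa$. Word $t$ is an anchor
word of topic $t$, of mass $\rho$. The same statements hold for $\m'$.

We have $\one^\top g=\one^\top g'=0$ and $x^\top g=x^\top g'$, so
$\one^\top A=\one^\top A'$ and $x^\top A=x^\top A'$. Since
$y^\top g=y'^\top g'=0$, the vectors $y^\top A$ and $y'^\top A'$ vanish on the
words $\pm$. Consequently $M-M'$ is supported on $\{1,2,3\}^2$, where it equals
$\lambda\rho^2(yy^\top-y'y'^\top)/9$. On this block
$M'=\rho^2\Theta'\ge\rho^2/12$, and the squared entries of
$yy^\top-y'y'^\top$ sum to $6$. Bounding $\KL$ by the $\chi^2$ divergence,
\[
 \KL(M\|M')\le6\Big(\frac{\lambda\rho^2}9\Big)^2\frac{12}{\rho^2}
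 =\frac{32\rho^2}{\kappa^2}.
\]
For all $t,j$ we have
$\norm{\mu_t-\mu'_j}_1\ge(1-\rho)|g_t-g'_j|\ge1/4$, which gives
$\err(\m,\m')\ge1/4$. Finally, every $\nu\in\cone\mu'$ satisfies
$\nu(-)\ge\nu(+)/3$, while $\mu_3(+)=1-\rho$ and $\mu_3(-)=0$. Hence
$\norm{\mu_3-\nu}_1\ge(1-\rho)/3\ge1/6$. \qed

\section{Proof of Theorem \ref{thm:rate}}
\label{sec:proofrate}

\subsection{The Upper Bound}
We will show that
\begin{equation}
\label{eq:hellrate}
 \E H(\wtM,M)^2\lesssim\Lambda R+\sum_{u>N}p(u).
\end{equation}
The true FDM is a candidate in Step 3 of Algorithm \ref{alg:rate}, so the matrix
of $\widehat\m$ is within Hellinger distance $2H(\wtM,M)+n^{-1/2}$ of $M$. Since
$R\ge2/n$, part (a) then follows from (\ref{eq:twosided}).

Condition on $\theta_1,\ldots,\theta_D$, and write $\E_\theta$ for the
conditional expectation. Put
\[
 \Theta^\theta=\frac1D\sum_d\theta_d\otimes\theta_d,\qquad
 M^\theta=M(\mu^N,\Theta^\theta)=\E_\theta\whM^N .
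\]

\paragraph{Discretization.}
Given a candidate $\m'$ in Step 2, round every non-zero entry of $\mu'$ and
$\Theta'$ up to a multiple of $1/(2n^2)$. Let $B$ be the co-occurrence matrix of
the rounded arrays, with $\phi$ added to each of its $N^2$ entries. Rounding
adds at most $1/n$ to the mass of each topic and of $\Theta'$. Hence
\[
 B\ge M'+\phi,\qquad\sum_{u,v}B_{u,v}\le(1+1/n)^3+1/n\le1+8/n,\qquad
 H(B,M')^2\le8/n .
\]
A candidate has at most $2n$ topics. Each non-zero entry has at most
$2nN+4n^2$ possible positions and $2n^2$ possible rounded values. So there are
at most $(12n^4N)^k$ rounded candidates of size $k$. Writing $k_B$ for the size,
the sum of $e^{-\Lambda k_B}$ over all rounded candidates is at most $1$.

\paragraph{An oracle inequality.}
Choose in each document $\lfloor l/2\rfloor$ disjoint ordered pairs of
positions, uniformly at random. Given the $\theta_d$, this produces $n$
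independent pairs of tokens whose average law is $M^\theta$. Given the corpus,
their empirical distribution has mean $\whM^N$. For a fixed $B$, Jensen's
inequality and the inequality of arithmetic and geometric means therefore give
\[
 \E_\theta\exp\Big(\frac n2\sum_{u,v}\whM^N_{u,v}
 \log\frac{B_{u,v}}{M^\theta_{u,v}}\Big)
 \le\Big(\sum_{u,v}\sqrt{B_{u,v}M^\theta_{u,v}}\Big)^n
 \le\exp\Big(4-\frac n2H(B,M^\theta)^2\Big).
\]
Thus the variables
\[
 Y_B=\frac n2\sum\whM^N\log\frac B{M^\theta}
 +\frac n2H(B,M^\theta)^2-4-\Lambda k_B
\]
satisfy $\E_\theta\sum_Be^{Y_B}\le1$. Let $\widetilde B$ correspond to the
minimizer in Step 2. By Jensen's inequality, $\E_\theta Y_{\widetilde B}\le0$.
Now use $\widetilde B\ge\wtM+\phi$ and the optimality of the minimizer. For any
candidate $\m^\circ$ that depends only on the $\theta_d$, we obtain
\begin{equation}
\label{eq:oracle}
 \E_\theta H(\widetilde B,M^\theta)^2\le\frac8n+
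 \sum_{u,v}M^\theta_{u,v}\log\frac{M^\theta_{u,v}}{M^\circ_{u,v}+\phi}
 +\frac{2\Lambda|\m^\circ|}n .
\end{equation}

\paragraph{The choice of $\m^\circ$.}
Let $\mu_t^-$ be the restriction of $\mu_t^N$ to the words with
$\pi_t\mu_t^N(u)\ge1/n$. Let $\Theta^-$ be the restriction of $\Theta^\theta$ to
the pairs with $\Theta_{s,t}\ge1/D$. Then $M^-=M(\mu^-,\Theta^-)\le M^\theta$.
Denote the mass of $M^-$ by $1-\zeta$.

Merging words does not increase the first sum in (\ref{eq:R}), because
$x\mapsto x\wedge\frac1n$ is subadditive. So the number of retained entries is
at most $nR$. It is also at most $n+D\le2n$. A union bound over the pair of
topics and the two tokens gives $\E\zeta\le2R$.

If $\zeta<1$, then $M^\circ=M^-/(1-\zeta)$ is the matrix of an FDM whose size is
at most the number of retained entries: normalize the $\mu_t^-$, absorb their
masses into $\Theta^-$, and drop the topics of weight zero. If $\zeta=1$, take a
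single one-word topic, which has size $2$. In both cases $M^\circ\ge M^-$ and
$|\m^\circ|\le nR\wedge2n$.

For $0\le y\le x\le1$ with $x>0$ we have
\[
 x\log\frac x{y+\phi}=y\log\frac x{y+\phi}+(x-y)\log\frac x{y+\phi}
 \le(x-y)\Big(1+\log\frac1\phi\Big)\le(x-y)\Lambda .
\]
So the sum in (\ref{eq:oracle}) is at most $\Lambda\zeta$, and
$\E H(\widetilde B,M^\theta)^2\lesssim\Lambda R$.

\paragraph{The remaining terms.}
The variable $\Theta^\theta_{s,t}$ has mean $\Theta_{s,t}$ and variance at most
$\Theta_{s,t}/D$. Also
$(\sqrt x-\sqrt y)^2\le\min(x+y,(x-y)^2/y)$. With Lemma \ref{lem:hell}(i) this
gives
\[
 \E H(M^\theta,M^N)^2\le\E H(\Theta^\theta,\Theta)^2
 \le\sum_{s,t}\min(2\Theta_{s,t},1/D)\le2R .
\]
Finally, $H(M^N,M)^2\le\norm{M^N-M}_1\le4\sum_{u>N}p(u)$. The triangle
inequality along $\wtM$, $\widetilde B$, $M^\theta$, $M^N$, $M$ proves
(\ref{eq:hellrate}). \qed

\subsection{The Lower Bound}
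Give topic $t$ its own $2k$ words, named $(t,i,\pm)$ for $i\le k$. For an array
$\tau$ of signs, let
\[
 \mu_t^\tau(t,i,\pm)=\frac{1\pm\tau_{t,i}h_t}{2k},\qquad
 h_t=\frac14\min\Big(1,\sqrt{\frac k{Dl\pi_t}}\Big).
\]
With single-topic documents $K=\Id$, so these models $\m^\tau$ are
$(1,1)$-regular. Fix a finite set $I_0$ of topics. Let the signs be independent
and uniform for $t\in I_0$, and equal to $1$ elsewhere.

Every document reveals its topic. If two arrays differ only at $(t,i)$, the
divergence between the laws of the corpus is therefore
\[
 \frac{Dl\pi_t}k\,h_t\log\frac{1+h_t}{1-h_t}
 \le\frac{3Dl\pi_th_t^2}k\le\frac3{16}.
\]
By Pinsker's inequality their total variation distance is less than $1/2$. Hence
any estimate of $\tau_{t,i}$, $t\in I_0$, is wrong with probability at least
$1/4$.

Given $\widehat\m$, let $\m^{\widehat\tau}$ be a closest member of this finite
family, so that
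$\err(\m^{\widehat\tau},\m^\tau)\le2\err(\widehat\m,\m^\tau)$. Let $\psi_t$ be
the fraction of wrong signs in topic $t$. Then
$\norm{\mu_t^{\widehat\tau}-\mu_t^\tau}_1=2h_t\psi_t\le1$. The supports of
different topics are disjoint, so matching $t$ with anything other than itself
costs at least $\pi_t$. It follows that
$\err(\m^{\widehat\tau},\m^\tau)^2\ge4\sum_t\pi_th_t^2\psi_t^2$. Since
$\E\psi_t^2\ge1/16$ for $t\in I_0$, the average risk over the family is at least
$\frac1{16}\sum_{t\in I_0}\pi_th_t^2$. Let $I_0$ increase to $I$ and use
$Dl\le3n$. \qed

\section{Proof of Theorem \ref{thm:boundary}}
\label{sec:proofboundary}
The classes increase with each index. It is therefore enough to prove (b) for
$\CC_{11}$, $\CC_{02}$ and $\CC_{20}$, and (c) for $\CC_{12}$ and $\CC_{21}$.

\subsection{Identifiability}
Let two models in $\CC_{22}$ have $M=M'$. Fix a word $u$, and consider the
vectors $x_t=\pi_t\mu_t(u)$ and $x'_t=\pi_t(UA')(t,u)$. The first is summable.
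So is the second, because $p=p'$ implies $\pi U=\pi'$, and hence
$\sum_tx'_t=p(u)$. From $M'=M'F'A'$ we get $\Theta A=F^\top M=\Theta UA'$. By
the symmetry of $\Theta$ this says that $xK=x'K$, and $(\mathcal K_2)$ gives
$x=x'$.

Thus $A=UA'$, and likewise $A'=VA$. So $U$ and $V$ are stochastic, and
multiplying by $F$ and $F'$ shows that $UV=\Id$ and $VU=\Id$. If $U(t,j)>0$,
the first identity forces $V(j,t)=1$, and then the second forces $U(t,j)=1$.
Hence $U$ is the matrix of a bijection. Together with $\pi U=\pi'$, this gives
$G=G'$.

\subsection{Consistency}
Let $\m$ be the true model. We first show that almost surely
\begin{equation}
\label{eq:conf}
 \m\in\NN_D\text{ for all large }D,\qquad
 \sup_{\m'\in\NN_D}\norm{M'-M}_1\to0 .
\end{equation}
Choose one random pair of distinct positions in each document. This gives $D$
independent samples from $M^N$. Their empirical distribution $E$ takes at most
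$(D+1)^{N^2}$ values, each with probability at most $e^{-D\KL(E\|M^N)}$, see
\cite[Section 11.1]{ct}. Hence $\E e^{D\KL(E\|M^N)}\le(D+1)^{N^2}$. The
conditional mean of $E$ given the corpus is $\whM^N$, so by convexity the same
bound holds for $\whM^N$. By Markov's inequality, $\m\notin\NN_D$ has
probability at most $(D+1)^{N^2}e^{-\sqrt D}$. This is summable in $D$, which
proves the first claim.

If $\m$ and $\m'$ are both in $\NN_D$, Pinsker's inequality gives
$\norm{M^N-M'^N}_1\le3D^{-1/4}$. Truncation does not affect the entries with
$u,v<N$. Therefore
\[
 \norm{M-M'}_1=2\norm{(M-M')_+}_1\le6D^{-1/4}+4\sum_{u\ge N}p(u)\to0 .
\]

Fix an outcome for which (\ref{eq:conf}) holds. In the rest of this subsection
$\m'$ denotes the output of Algorithm \ref{alg:select}, which depends on $D$,
and limits are taken as $D\to\infty$. We have $H(M,M')\to0$. Since $\Delta$ is a
bounded, complete and separable metric space, convergence in $W$ is the same as
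weak convergence. We also write $J(G)=\int\norm{\nu}_2^2\,dG(\nu)$, which is a
weakly continuous functional.

\paragraph{The class $\CC_{11}$.}
The true model is $(k,1/k)$-regular for some $k$. For large $D$ so is $\m'$, by
the selection rule. Theorem \ref{thm:gap} gives
$\err(\m,\m')\lesssim k^2H(M,M')\to0$.

\paragraph{The class $\CC_{02}$.}
The operator $K'$ on $L^2(\pi')$ is self-adjoint and positive semidefinite,
because $\Theta'$ is a second moment matrix. By Lemma \ref{lem:inverse} its
inverse has norm at most $\kappa_0$. Hence for every bounded function $g$ on
$\X$,
\begin{equation}
\label{eq:psd}
 g^\top M'g=\langle A'g,K'A'g\rangle_{\pi'}
 \ge\frac1{\kappa_0}\int\nu(g)^2\,dG'(\nu).
\end{equation}

The measures $G'$ are tight. Indeed, their means $p'$ converge to $p$ in
$\ell_1$. So for any $\delta>0$ there are $N_1,N_2,\ldots$ such that
$\sum_{u>N_i}p'(u)\le\delta4^{-i}$ for all $i$ and $D$. The set of $\nu$ with
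$\sum_{u>N_i}\nu(u)\le2^{-i}$ for all $i$ is compact, and by Markov's inequality
it has $G'$-measure at least $1-\delta$.

Let $G^*$ be any subsequential limit. It suffices to show that $G^*=G$. The
measure $G^*$ has mean $p$ and satisfies (\ref{eq:psd}) with $M$ in place of
$M'$. By the selection rule, $J(G^*)\ge J(G)$.

Fix a word $u$ and a finite $I_0\subset I$, and take
$g=\one_{\{u\}}-\sum_{t\in I_0}\mu_t(u)f_t$. Then $\mu_t(g)=0$ for $t\in I_0$,
and $\mu_t(g)\in[0,1]$ otherwise. Hence
$g^\top Mg\le\sum_{t\notin I_0}\pi_t$. Let $I_0$ increase to $I$. Fatou's lemma
shows that for $G^*$-almost every $\nu$,
\[
 \nu=\sum_t\nu(f_t)\,\mu_t .
\]
The coefficients are non-negative and sum to one, and
$\int\nu(f_t)\,dG^*=p(f_t)=\pi_t$. Therefore
\[
 \int\sum_t\nu(f_t)\norm{\mu_t-\nu}_2^2\,dG^*(\nu)=J(G)-J(G^*)\le0 .
\]
So $G^*$ is concentrated on the topics $\mu_t$, and
$G^*(\{\mu_t\})=\int\nu(f_t)\,dG^*=\pi_t$.

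\paragraph{The class $\CC_{20}$.}
Both models have anchor mass at least $\rho_0$. Thus (\ref{eq:residual}) and the
primed (\ref{eq:mass}) hold, with $\eta\to0$. For a bounded $g$, the vectors
$(A-UA')g$ are bounded uniformly in $D$, and their images under $K$ tend to zero
coordinatewise by (\ref{eq:residual}). By dominated convergence, any
coordinatewise subsequential limit of these vectors lies in the kernel of $K$,
and so it is zero by Lemma \ref{lem:inverse}(i). Hence
\[
 (UA')_t(g)\to\mu_t(g)\qquad\text{for every $t$ and every bounded $g$.}
\]

Consider the measure $\pi_tU(t,j)$ on $I\times I'$. The row sums of $U$ are at
most $1/\rho_0$, and they tend to $1$ by the case $g=\one$. So the first
marginal tends to $\pi$ in $\ell_1$. The second marginal is $q'$, and
$\norm{q'-\pi'}_1\le2\eta+\eta^2\to0$. Using also $g=\mu_t$ and dominated
convergence, we obtain
\begin{align*}
 \sum_{t,j}\pi_tU(t,j)\norm{\mu'_j-\mu_t}_2^2
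 &=\sum_jq'_j\norm{\mu'_j}_2^2-2\sum_t\pi_t\,(UA')_t(\mu_t)
   +\sum_t\pi_t(U\one)_t\norm{\mu_t}_2^2\\
 &=J(G')-J(G)+o(1).
\end{align*}
By the selection rule this tends to zero. It follows that
$\int\varphi\,dG'\to\int\varphi\,dG$ for every function $\varphi$ on $\Delta$
that is Lipschitz in the $\ell_2$ metric. By Scheff\'e's lemma, the $\ell_1$ and
$\ell_2$ metrics induce the same topology on $\Delta$. Hence $G'\to G$ weakly.

\subsection{Impossibility}
Here we number the words $0,1,2,\ldots$. Consider sequences $a=(a_2,a_3,\ldots)$
with $|a|=\sum_ia_i\le1/4$. Call $a$ \emph{full} if all its terms are positive,
and \emph{finite} if for some $k\ge2$ the terms $a_2,\ldots,a_k$ are positive
and the rest are zero. In each of $\CC_{12}$ and $\CC_{21}$ we construct models
$\m_a$, indexed by the full and the finite sequences, with two properties.
\begin{enumerate}
\item[(i)] For every $D$, the law of the first $D$ documents is continuous in
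 total variation as a function of $a\in\ell_1$.
\item[(ii)] If $a$ is finite and $a'$ is full, then $W(G_a,G_{a'})\ge1/2$.
\end{enumerate}
We specify the models through the law of the token distribution $\nu_d$ of a
document, and (i) will be immediate from the formulas. Let
$\nu^*=(\delta_0+\delta_1)/2$. Its $\ell_1$ distance from every point mass is at
least $1$. So (ii) holds if for one type of sequence $\nu^*$ is a topic of
weight $1/2$, and for the other type all topics are point masses.

\paragraph{The class $\CC_{12}$.}
Let $\nu_d=\nu^*$ with probability $1/2$, and
$\nu_d=(1-a_i)\delta_0+a_i\delta_i$ with probability $2^{-i}$, for $i\ge2$.

For full $a$, take these distributions as the topics. Their anchor words are
$1,2,3,\ldots$, and $K=\Id$.

For finite $a$, take the topics $\delta_0,\ldots,\delta_k$ and
$\theta_d=\nu_d$. The possible values of $\nu_d$ include $\delta_0$ and span
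$\mathbb R^{k+1}$, so $\Theta$ is invertible.

\paragraph{The class $\CC_{21}$.}
Let $\nu_d=\nu^*$ with probability $1/2$, and $\nu_d=\delta_i$ with probability
$a_{i+1}$, for $i\ge2$. With the remaining probability let $\nu_d$ equal
$\nu^a=(1-|a|)\delta_0+\sum_{i\ge2}a_i\delta_i$.

For finite $a$, take as topics $\nu^*$, the point masses
$\delta_2,\ldots,\delta_{k-1}$, and the normalization of
$(1-|a|)\delta_0+a_k\delta_k$. Their anchor words are $1,\ldots,k$. The $k$
possible values of $\nu_d$ are linearly independent mixtures of these $k$
topics, so $\Theta$ is invertible. The topic $\nu^*$ has weight $1/2$.

For full $a$, take all the point masses as topics and $\theta_d=\nu_d$. Then the
anchor mass is $1$ and $\Theta=M$. To verify $(\mathcal K_2)$, suppose that
$xK=0$ with $x\in\ell_1$, and write $x_u=p(u)g(u)$. Then $g$ is integrable under
every possible $\nu_d$, and $\E[\nu_d(g)\,\nu_d]=0$. Coordinate $1$ of this
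identity gives $\nu^*(g)=0$. Coordinate $0$ then gives $\nu^a(g)=0$, and
coordinate $i\ge2$ gives $g(i)=0$. Hence $g(0)=0$, and finally $g(1)=0$.

\paragraph{The diagonal argument.}
Fix either family, and suppose that $\widehat G$ is consistent in probability
for all finite sequences. We construct a full sequence for which it is not.

Set $a_2=1/8$. Given the finite sequence $a^{(k)}=(a_2,\ldots,a_k,0,\ldots)$,
choose $D_k\ge k$ such that, with $D_k$ documents from $\m_{a^{(k)}}$, the event
$W(\widehat G,G_{a^{(k)}})\le1/8$ has probability at least $3/4$. By (i) there
is a $\beta_k>0$ such that changing $a^{(k)}$ by at most $\beta_k$ in $\ell_1$
changes the law of these documents by at most $1/4$ in total variation. Put
$a_{k+1}=\min(a_k,\beta_k)/2$.

The resulting full sequence $a$ satisfies $|a|\le1/4$ and
$\norm{a-a^{(k)}}_1\le\beta_k$ for all $k$. Under $\m_a$, the event above thus
has probability at least $1/2$ at sample size $D_k$. On this event
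$W(\widehat G,G_a)\ge3/8$, by (ii). Since $D_k\to\infty$, the estimator is not
consistent at $\m_a$. \qed

\end{document}
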